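# A Short Proof of Quasi-Concavity for Two-User Orthogonal Amplify-and-Forward Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the joint allocation of power and time in two-user orthogonal amplify-and-forward (AF) cooperation with known channel gains. Mesbah and Davidson found the optimal powers for a given division of the frame. They also proved that, for a given target rate of one user, the largest rate of the other is quasi-concave in that division, provided that both direct channels have a signal-to-noise ratio (SNR) of at least −3 dB. We give a short, self-contained proof of both results that uses no differentiation and requires only that the direct SNRs be positive. A rate pair is shown to be achievable exactly when the sum of two functions of one variable, one for each user, is non-positive. A series expansion then shows that these functions are convex.**

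***Index Terms*—Amplify-and-forward relaying, user cooperation, resource allocation, quasi-concavity, perspective function.**

## I. INTRODUCTION

Wireless users that share a destination can enlarge their achievable rate region by relaying for one another [1]. Among the simplest ways of doing so is the orthogonal amplify-and-forward (AF) scheme of [2], in which each message occupies its own part of the frame, and is sent first by its source and then by the partner. The designer must decide how to divide the frame between the messages, and how each node should divide its power between its own message and that of its partner. The rates are not jointly concave in these variables, so it is not evident that the best design can be found efficiently.

For a fixed division of the frame, a quasi-convex formulation of the power allocation problem was given in [3]. The joint problem was solved by Mesbah and Davidson [4]. They showed that at most one node relays at optimality,[^1] and they obtained the optimal powers in closed form. Their main result [4, Prop. 1] is that, for a given target rate of one node, the largest rate of the other is a quasi-concave function of the division of the frame, provided that both direct channels have an SNR of at least −3 dB. The same threshold appears in their work on AF relaying in multiple access relay systems [5].

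The proof in [4] has three stages. First, the one-relay property is derived, either from the Karush-Kuhn-Tucker conditions of a convex reformulation or from a chain of bounds [4, Apps. A–C]. Second, quasi-concavity is established separately for each direction of relaying by analyzing the Hessian of an auxiliary function of two variables [4, App. D]. This is where the SNR threshold enters. Third, the superlevel sets for the two directions are shown to intersect [4, App. E].

In this paper we will obtain the one-relay property from a single inequality (see Section III-B). It leads to a test for achievability that contains one function for each node, namely the net help that the node needs from its partner (see Section III-C). Our main observation is that this function is convex in the node's share of the frame (see Section IV). Since the test covers both directions of relaying at once, no intersection argument is needed. Since the convexity can be read off from a series, no Hessian is needed, and the result holds for all positive direct SNRs. The argument also applies to the modified scheme of [4] (see Section V).

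Several ingredients are not new. The inequality in Section III-B is a symmetric variant of the power exchange in [4, App. B]. The device of fixing both rates and inverting the logarithms is used in [4, Apps. D and E], and the expressions that make up the net help appear in the closed-form powers of [4]. The convexity proof uses the standard perspective operation [7, Sec. 3.2.6]. Everything that we need beyond the rate expressions is proved below.

[^1]: Tourki, Gesbert and Deneire [6] had observed a similar property for the sum rate of a non-orthogonal AF scheme.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [4]. Nodes 1 and 2 transmit to Node 0, and throughout the paper $\{i,j\}=\{1,2\}$. The message of Node $i$ occupies a fraction $t_i$ of the frame, where $t_1=r$, $t_2=1-r$ and $r\in[0,1]$. During the first half of that fraction, Node $i$ transmits with power $P_{ii}\ge0$. During the second half, Node $j$ forwards what it received, with power $P_{ji}\ge0$. If $\gamma_{mn}\ge0$ denotes the known gain-to-noise ratio of the link from Node $m$ to Node $n$, then Node $i$ can achieve any rate up to [2], [4]

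$$
\bar R_i=\frac{t_i}{2}\log_2\left(1+\gamma_{i0}P_{ii}+\frac{\gamma_{ij}P_{ii}\,\gamma_{j0}P_{ji}}{1+\gamma_{ij}P_{ii}+\gamma_{j0}P_{ji}}\right). \tag{1}
$$

The average power of Node $i$ is limited to $\bar P_i$; i.e.,

$$
t_iP_{ii}+t_jP_{ij}\le 2\bar P_i,\qquad i=1,2. \tag{2}
$$

We assume throughout that $\gamma_{i0}\bar P_i>0$ for both nodes. (The hypothesis in [4, Prop. 1] is $\gamma_{i0}\bar P_i\ge 1/2$.)

A pair of non-negative rates $(R_1,R_2)$ is said to be *achievable at $r$* if some powers satisfying (2) give $\bar R_1\ge R_1$ and $\bar R_2\ge R_2$. For a target rate $R_2\ge 0$, the design problem is to maximize over $r$ the function

$$
\psi(r)=\max\{R_1 : (R_1,R_2)\text{ is achievable at } r\}, \tag{3}
$$

where $\psi(r)=-\infty$ if the target cannot be met.[^2] Our goal is to show that $\psi$ is quasi-concave; i.e., that each of its superlevel sets is an interval. We will write $x_+=\max\{x,0\}$.

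[^2]: Assigning the value zero instead, as in [4, Table I], leaves the superlevel sets at positive levels unchanged and makes the others equal to $[0,1]$. Our result therefore covers that convention too.

## III. OPTIMAL POWER ALLOCATION

In this section $r\in(0,1)$ is fixed. We will rescale the powers, show that mutual relaying is wasteful, and then determine which rate pairs are achievable.

### A. A change of variables

Raising $P_{ii}$ increases $\bar R_i$ and does not affect $\bar R_j$, so we may take (2) to hold with equality. Define

$$
a_i=2\gamma_{i0}\bar P_i,\qquad c_i=2\gamma_{ij}\bar P_i,\qquad y_i=\gamma_{j0}t_iP_{ji}.
$$

The variable $y_i\in[0,a_j]$ measures the help that Node $i$ receives, and the pair $(y_1,y_2)$ determines all four powers. In particular, $\gamma_{i0}t_iP_{ii}=a_i-y_j$, and the quantity $b_i=\gamma_{ij}t_iP_{ii}$ equals $c_i(1-y_j/a_i)$. Hence (1) becomes

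$$
\bar R_i=\frac{t_i}{2}\log_2\left(1+\frac{a_i+G_i}{t_i}\right), \tag{4}
$$

where the net gain of Node $i$ from cooperation is

$$
G_i=\kappa_iy_i-y_j,\qquad \kappa_i=\frac{b_i}{t_i+b_i+y_i}\in[0,1). \tag{5}
$$

### B. At most one node relays

Suppose that $m=\min\{y_1,y_2\}>0$, and subtract $m$ from both $y_1$ and $y_2$. This does not decrease $b_i$, so the new value $\kappa_i'$ is at least $\kappa_i$. The new gains therefore satisfy

$$
G_i'=\kappa_i'(y_i-m)-(y_j-m)\ \ge\ G_i+(1-\kappa_i)m\ >\ G_i .
$$

Both rates strictly increase. Thus at most one node relays in any optimal allocation, and we need only consider allocations with $y_1y_2=0$.

These allocations can be written as $y_i=(z_i)_+$, where the *net help* $z_i=y_i-y_j$ is constrained only by

$$
z_1+z_2=0,\qquad z_1\ge-a_1,\qquad z_2\ge -a_2. \tag{6}
$$

For such an allocation, (5) reduces to

$$
G_i=\begin{cases} z_i & \text{if } z_i\le0,\\[4pt] \dfrac{c_iz_i}{t_i+c_i+z_i} & \text{if } z_i>0.\end{cases} \tag{7}
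$$

### C. Achievability test and closed-form solution

Fix $R_1,R_2\ge0$, and for $t>0$ define the *deficit* of Node $i$ as

$$
d_i(t)=t\bigl(2^{2R_i/t}-1\bigr)-a_i. \tag{8}
$$

By (4), $\bar R_i\ge R_i$ if and only if $G_i\ge d_i(t_i)$. Using (7) to solve this inequality for $z_i$, we obtain

$$
\bar R_i\ge R_i\quad\Longleftrightarrow\quad z_i\ge F_i(t_i), \tag{9}
$$

where

$$
F_i(t)=\begin{cases} d_i(t) & \text{if } d_i(t)\le0,\\[4pt] \dfrac{(t+c_i)\,d_i(t)}{c_i-d_i(t)} & \text{if } 0<d_i(t)<c_i,\\[8pt] +\infty & \text{otherwise.}\end{cases} \tag{10}
$$

Thus $F_i$ is the net help that Node $i$ needs, and it is negative when the node has power to spare. It follows that

$$
(R_1,R_2)\text{ is achievable at } r\quad\Longleftrightarrow\quad F_1(r)+F_2(1-r)\le0. \tag{11}
$$

For necessity, add the inequalities $z_i\ge F_i(t_i)$ and use $z_1+z_2=0$. For sufficiency, take $z_2=F_2(1-r)$ and $z_1=-z_2$. Then $z_i\ge F_i(t_i)\ge d_i(t_i)\ge-a_i$ for both nodes, so (6) holds, and (9) shows that both rates are achieved.

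The allocation just constructed does not depend on $R_1$. It is therefore optimal for (3) whenever the target $R_2$ can be met. Explicitly, with $z=F_2(1-r)$, the relaying powers are

$$
P_{12}^*=\frac{z_+}{(1-r)\gamma_{10}},\qquad P_{21}^*=\frac{(-z)_+}{r\gamma_{20}}, \tag{12}
$$

and each node spends the rest of its power on its own message. This is the closed-form solution in [4, Eqs. (15)–(17)].

## IV. OPTIMAL POWER AND RESOURCE ALLOCATION

We now let $r$ vary. In view of (11), it remains only to determine the shape of $F_i$.

*Lemma 1:* The function $F_i:(0,\infty)\to\mathbb R\cup\{+\infty\}$ is convex.

*Proof:* We omit the subscript $i$. Let $\mathcal C$ be the class of functions $u(t)=U(1/t)$, where $U:(0,\infty)\to\mathbb R$ is convex and non-decreasing. Such a $U$ is a supremum of affine functions $\alpha+\beta s$ with $\beta\ge0$. Hence, for $u\in\mathcal C$, both

$$
u(t)=\sup\,(\alpha+\beta/t)\qquad\text{and}\qquad t\,u(t)=\sup\,(\alpha t+\beta)
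$$

are convex in $t$.

With $\rho=2R\ln2\ge0$, the exponential series gives

$$
d(t)=\rho-a+\sum_{n\ge1}\frac{\rho^{n+1}}{(n+1)!}\Bigl(\frac1t\Bigr)^{n},
$$

so $d\in\mathcal C$. For each $k\ge1$, the map $x\mapsto(x_+)^k$ is convex and non-decreasing, so $(d_+)^k\in\mathcal C$ as well.

If $c>0$, then

$$
F=d+\sum_{k\ge1}\frac{(d_+)^{k+1}+t\,(d_+)^k}{c^k}. \tag{13}
$$

Indeed, this geometric series vanishes for $d\le0$, sums to $(t+d)d/(c-d)$ for $0<d<c$, and diverges for $d\ge c$, in agreement with (10). Every term in (13) is convex in $t$, and hence so is $F$. If $c=0$, then $F$ equals the convex function $d$ on the interval $\{t: d(t)\le0\}$ and $+\infty$ elsewhere, so it is again convex. ■

*Proposition 1:* Suppose that $\gamma_{10}\bar P_1>0$ and $\gamma_{20}\bar P_2>0$. For any target rate of one node, the maximum achievable rate of the other node is a quasi-concave function of $r\in[0,1]$.

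*Proof:* By symmetry, it suffices to consider $\psi$. Since the finite values of $\psi$ are non-negative, it also suffices to consider levels $R_1\ge0$. For $r\in(0,1)$, the test in (11) states that

$$
\psi(r)\ge R_1\quad\Longleftrightarrow\quad F_1(r)+F_2(1-r)\le0. \tag{14}
$$

By Lemma 1, the function on the right is convex in $r$, so these values of $r$ form an interval.

To include the endpoints, set $F_i(0)=+\infty$ if $R_i>0$, and $F_i(0)=-a_i$ if $R_i=0$. This preserves convexity, because $F_i\equiv-a_i$ in the latter case. At $r=0$ we have $\bar R_1=0$, and $\bar R_2$ is largest when both nodes devote all their power to the message of Node 2; i.e., when $z_2=a_1$. By (9) for Node 2, the pair $(R_1,R_2)$ is then achievable exactly when $R_1=0$ and $F_2(1)\le a_1$, which is again (14). The case $r=1$ is symmetric. ■

Proposition 1 contains [4, Prop. 1]. Its proof also supplies the convex feasibility problem that is needed for the usual bisection method of quasi-convex optimization [7, Sec. 4.2.5]. One can bisect on $R_1$, test each candidate by minimizing the scalar convex function in (14), and recover the powers from (12).

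## V. MODIFIED COOPERATION SCHEME

Since one relaying block is idle at optimality, a modified scheme with two states was proposed in [4, Sec. V]. In the first state, the message of Node 1 is relayed as before, while Node 2 transmits directly during the whole of its fraction $t_2$. The second state is obtained by exchanging the nodes, so it suffices to treat the first.

Let $r\in(0,1)$. Node 1 does not relay, so (9) shows that it achieves $R_1$ exactly when $y_1\ge F_1(r)$. Node 2 has the rate $t_2\log_2(1+\gamma_{20}P_{22})$ and the power constraint $t_1P_{21}+2t_2P_{22}\le2\bar P_2$. Hence it can achieve $R_2$ exactly when $y_1\le-d_2(2t_2)$, a bound that is at most $a_2$. Since $y_1\ge0$, the pair $(R_1,R_2)$ is achievable if and only if

$$
\bigl(F_1(r)\bigr)_++d_2\bigl(2(1-r)\bigr)\le0. \tag{15}
$$

Both terms are convex in $r$, by Lemma 1 and its proof. Therefore, in each state and for all positive direct SNRs, the maximum rate of either node for a given target rate of the other is quasi-concave in $r\in(0,1)$.

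## VI. CONCLUSION

We have given a short derivation of the results of Mesbah and Davidson on joint power and resource allocation for two-user orthogonal AF cooperation. Cancelling mutual relaying reduces achievability to the condition $F_1(r)+F_2(1-r)\le0$, and each $F_i$ is convex because the deficit of a node is a convex non-decreasing function of the reciprocal of its share of the frame. These two facts yield the closed-form powers and the quasi-concavity of the optimal rate. They also show that the −3 dB condition can be replaced by positivity of the direct SNRs.

## REFERENCES

[1] A. Sendonaris, E. Erkip, and B. Aazhang, "User cooperation diversity—Part I: System description," *IEEE Trans. Commun.*, vol. 51, pp. 1927–1938, Nov. 2003.

[2] J. N. Laneman, D. N. C. Tse, and G. W. Wornell, "Cooperative diversity in wireless networks: Efficient protocols and outage behavior," *IEEE Trans. Inform. Theory*, vol. 50, pp. 3062–3080, Dec. 2004.

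[3] P. A. Anghel, M. Kaveh, and Z. Q. Luo, "Optimal relayed power allocation in interference-free non-regenerative cooperative systems," in *Proc. IEEE Workshop Signal Processing Advances in Wireless Commun.*, Lisbon, pp. 21–25, July 2004.

[4] W. Mesbah and T. N. Davidson, "Joint power and channel resource allocation for two-user orthogonal amplify-and-forward cooperation," *IEEE Trans. Wireless Commun.*, vol. 7, no. 11, pp. 4681–4691, Nov. 2008.

[5] W. Mesbah and T. N. Davidson, "Power and resource allocation for orthogonal multiple access relay systems," *EURASIP J. Adv. Signal Process.*, vol. 2008, Article ID 476125, 2008.

[6] K. Tourki, D. Gesbert, and L. Deneire, "Cooperative diversity using per-user power control in the multiuser MAC channel," in *Proc. IEEE Int. Symp. Inform. Theory*, Nice, pp. 1911–1915, June 2007.

[7] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
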